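\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Reals}{\mathbb R}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of a Corrected Convergence Rate for Asynchronous Approximation of a Single Component of a Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Ozdaglar, Shah and Yu approximate one component of the solution to $x=Gx+z$ by repeatedly updating a uniformly random nonzero coordinate of a residual vector. Their main theorem bounds the number of updates independently of the dimension $n$, when $g=\|G\|_2<1$ and each row of $G$ has at most $d$ nonzero entries. We give a short proof of this theorem with a corrected bound, and we show that the bound as originally stated is false. For $d\ge2$ and $\kappa=(1+g)/(1-g)$, with probability greater than $1-\delta$ the algorithm stops with error at most $\epsilon\|x\|_2$ within
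$\lceil\min\{(\kappa/(\epsilon\sqrt\delta))^{2(d-1)/(1-g^2)},\,2n\ln(\kappa/(\epsilon\sqrt\delta))/(1-g^2)\}\rceil$
updates. The proof consists of a change of variables, an identity for one update, and Markov's inequality. Both changes to the original bound are necessary. For every $d\ge2$ and $0<g<1$, ours is the smallest exponent $\beta$ for which a dimension-free bound $C(\epsilon\sqrt\delta)^{-\beta}$ holds. If constants are absolute, then $\kappa$ cannot be dropped from either term. If constants may depend on $g$ and $d$, then the original bound holds exactly when $g\ge1-2/d$, and in that range it follows from ours.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

\IEEEPARstart{S}{uppose} that you want the centrality score of one article in a citation network with hundreds of millions of vertices. The score is one coordinate of the solution to a linear system, and you have no use for the other coordinates. You might place a unit of mass on the article and let it spread along citations, with each available processor picking a random vertex that holds some mass and passing that mass on. Nobody needs to schedule the work, and most of the network may never be read. The difficulty is in predicting when the computation will finish, since every random choice changes the distribution of the next one.

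Ozdaglar, Shah and Yu \cite{OSY} proposed this algorithm and analyzed it as a product of dependent random matrices. In this paper we ask whether there is a single quantity that contracts in expectation at every update, whatever the history. There is one, and it reduces the analysis to a few lines. It also gives a rate different from the one stated in \cite{OSY}, and we prove that the stated rate does not hold in general.

\subsection{Problem Statement and Notation}

We are given $G\in\Reals^{n\times n}$ with spectral radius $\rho(G)<1$, a vector $z\in\Reals^n$, and an index $i$. We want $x_i$, where $x=Gx+z$. We view $G$ as a directed graph with an edge $(u,v)$ of weight $G_{uv}$ whenever $G_{uv}\ne0$. Absolute values of vectors and matrices, and inequalities between them, are entrywise.

\medskip
\begin{center}
\begin{tabular}{| r l |}
\hline
$g$ & the operator norm $\|G\|_2$ \\
$\lambda$ & $1-g^2$ \\
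$\kappa$ & $(1+g)/(1-g)$ \\
$N_u$ & $\{v: G_{uv}\ne0\}$ \\
$N_i(l)$ & endpoints of walks of length $l$ from $i$ \\
$d$ & an upper bound on $\max_u|N_u|$ \\
$\|r\|_0$ & the number of nonzero entries of $r$ \\
$\tilde G$ & the matrix $|G|$ \\
\hline
\end{tabular}
\end{center}
\medskip

The algorithm of \cite{OSY} starts from the estimate $\hat x_i=0$ and the residual $r=e_i$. An \emph{update} at coordinate $u$ uses the current value of $r_u$ to set
\begin{equation}\label{eq:update}
\hat x_i\leftarrow\hat x_i+z_ur_u,\qquad r\leftarrow r-r_u(I-G^T)e_u .
\end{equation}
That is, it removes $r_u$ from $u$ and adds $G_{uv}r_u$ at each $v\in N_u$. A superscript $(t)$ marks values after $t$ updates. As in \cite{OSY}, updates are atomic in all statements about rates.

Under \emph{uniform censored sampling}, each $u$ is drawn uniformly from the support of the current residual. The algorithm stops at time
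\[T=\min\{t:\|r^{(t)}\|_2<\epsilon\}.\]
For the analysis we let the updates continue past $T$, and we freeze the process if $r$ becomes zero.

\subsection{Contributions and Summary of Results}

The main theorem of \cite{OSY}, Theorem 6.6, concerns this sampling rule when $g<1$. It asserts that $T$ is almost surely finite, that the output has error at most $\epsilon\|x\|_2$, and that with probability greater than $1-\delta$,
\begin{equation}\label{eq:old}
T=O\Big(\min\Big\{\big(\epsilon\sqrt{\delta/2}\big)^{-\frac{d}{1-g}},\ \frac{n}{1-g}\ln\frac1{\epsilon\sqrt\delta}\Big\}\Big).
\end{equation}
We call the two terms \emph{local} and \emph{global}.

\medskip{\bf A short proof.}
Theorem \ref{thm:main} proves termination, accuracy, a local bound and a global bound, for the same algorithm and under the same hypothesis $g<1$. In particular, for fixed $\epsilon$ and $\delta$ the cost is constant in $n$ when $d=O(1)$ and $1/(1-g)=O(1)$. The whole proof is Lemma \ref{lem:y} together with Section \ref{sec:pfmain}.

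\medskip{\bf A necessary correction.}
We do not prove \eqref{eq:old} in general, because it is false. Our bound differs from it in two ways. The local exponent is $2(d-1)/(1-g^2)$ in place of $d/(1-g)$, and $1/(\epsilon\sqrt\delta)$ is multiplied by $\kappa$. The new exponent is always less than twice the old one, and is smaller than the old one when $g>1-2/d$. Theorem \ref{thm:tree} shows that it cannot be lowered for any $d\ge2$ and $0<g<1$. Theorem \ref{thm:cycle} shows that, with absolute constants, both terms need $\kappa$. Corollary \ref{cor:old} recovers \eqref{eq:old} for every such pair $(g,d)$ for which it is true. The proof of Theorem \ref{thm:main} does not use these lower bounds.

\medskip{\bf Arbitrary update orders.}
Theorem \ref{thm:det} gives a brief treatment of the other asynchronous results of \cite{OSY}. When $\rho(\tilde G)<1$, it proves convergence, with a rate, for every order that updates each coordinate infinitely often.

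\subsection{Related Work}

The only earlier analysis of uniform censored sampling that we know is that of \cite{OSY}. It pads the support to a deterministic size, bounds the mean of the residual, solves a recursion for the second moment, and couples the padded process to the true one. The error is in the recursion (\cite[proof of Lemma 10.1]{OSY}). There the conditional mean of $\|r^{(t+1)}-\E r^{(t+1)}\|_2^2$ given $r^{(t)}$ is equated with the conditional variance of $r^{(t+1)}$. This omits the term
\[\big\|\E[r^{(t+1)}\mid r^{(t)}]-\E r^{(t+1)}\big\|_2^2 .\]

\medskip{\bf Residual updates as relaxation.}
It is well known that updates of the form \eqref{eq:update} are Gauss--Seidel type relaxations. See Gleich and Kloster \cite{GK}, Hong \cite{Hong}, and Chen \emph{et al.} \cite{Chen}. A coordinate descent interpretation is also mentioned in \cite{OSY}. Lemma \ref{lem:y} is this known correspondence, written in terms of the error. Convergence of asynchronous relaxation when $\rho(\tilde G)<1$ is due to Chazan and Miranker \cite{CM}, and our proof of the rate in Theorem \ref{thm:det} is the nested box argument found in Bertsekas and Tsitsiklis \cite{BT}.

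\medskip{\bf Random coordinate updates.}
Averaging the squared error over the updated coordinate is a standard technique for fixed point iterations. It is used by Iutzeler \emph{et al.} \cite{IBCH}, and for linear iterations by Teke and Vaidyanathan \cite{TV}. The closest result is that of Combettes and Pesquet \cite[Theorem 3.1]{CP}. For a contraction with constant $g$ and independent uniform coordinates, it gives the factor $1-(1-g^2)/n$ per step. Frommer and Szyld \cite{FS} contract the residual itself, under a weighted $\ell_1$ hypothesis on the matrix. These analyses of random updates sample independently of the past.

\medskip{\bf Relationship to our proof.}
We combine these two ideas. The additional observation is that the coordinates excluded by censoring contribute exactly zero to the average. The standard calculation therefore holds for the history dependent rule, with $n$ replaced by $\|r\|_0$, and this is what gives a bound free of the dimension. Our lower bounds use standard calculations for randomly grown trees and coalescing random walks. No proof below relies on a result of the cited papers.

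\section{Proof Intuition}

The stopping rule suggests tracking $\|r\|_2^2$, but this quantity can increase under every possible update. Take $n=2$, $G_{12}=G_{21}=g$, zero diagonal, and $r=(1,1)^T$. Either update changes $\|r\|_2^2$ from $2$ to $(1+g)^2$.

We track instead the vector
\begin{equation}\label{eq:y}
y=(I-G^T)^{-1}r,\qquad\text{so that}\qquad r=y-G^Ty .
\end{equation}
One can think of $y_u$ as the total mass that has yet to pass through $u$. The algorithm never computes $y$. An update can change many coordinates of $r$, but it changes only one coordinate of $y$, so the change in $\|y\|_2^2$ has no cross terms. Summed over all choices of $u$, these changes equal the change caused by multiplying $y$ by $G^T$, which is a contraction.

\section{Asynchronous Analysis}

We begin with the effect of one update on $y$. The theorems of this section are proved in Sections \ref{sec:pfmain}--\ref{sec:pflower}.

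\begin{lemma}\label{lem:y}
An update at $u$ replaces $y_u$ by $(G^Ty)_u$ and leaves the rest of $y$ unchanged. At all times,
\[x_i-\hat x_i=z^Ty=x^Tr.\]
\end{lemma}

\begin{proof}
By \eqref{eq:update} and \eqref{eq:y}, the update is $y\leftarrow y-r_ue_u$, and $y_u-r_u=(G^Ty)_u$. It thus lowers $z^Ty$ by $z_ur_u$, the amount it adds to $\hat x_i$. So $\hat x_i+z^Ty$ keeps its initial value $z^T(I-G^T)^{-1}e_i=x_i$. Finally, $z=(I-G)x$ gives $z^Ty=x^Tr$.
\end{proof}

\subsection{Probabilistic Update Order}

\begin{theorem}\label{thm:main}
Let $g<1$, $d\ge2$ and $\epsilon,\delta\in(0,1)$. Under uniform censored sampling, $T$ is finite with probability $1$, and $|\hat x_i^{(T)}-x_i|\le\epsilon\|x\|_2$. With probability greater than $1-\delta$,
\begin{equation}\label{eq:new}
T\le\Big\lceil\min\Big\{\Big(\frac{\kappa}{\epsilon\sqrt\delta}\Big)^{\frac{2(d-1)}{1-g^2}},\ \frac{2n}{1-g^2}\ln\frac{\kappa}{\epsilon\sqrt\delta}\Big\}\Big\rceil .
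\end{equation}
Each update reads at most $d$ entries of $G$.
\end{theorem}

The case $d\le1$ is immediate. The residual then has at most one nonzero entry, so $\|r^{(t)}\|_2\le g^t$ and $T\le1+\ln(1/\epsilon)/(1-g)$ always.

\subsection{Necessity of the Corrections}

All statements in this subsection concern uniform censored sampling. The first determines the local exponent.

\begin{theorem}\label{thm:tree}
Fix an integer $d\ge2$ and $g\in(0,1)$. Suppose that $C,\beta>0$ satisfy
\[\Prob\big(T>C(\epsilon\sqrt\delta)^{-\beta}\big)\le\delta\]
for all $\epsilon,\delta\in(0,1/2]$, all nonnegative matrices with $\|G\|_2=g$ and $\max_u|N_u|=d$, and all $i$. Then $\beta\ge2(d-1)/(1-g^2)$.
\end{theorem}

For example, when $d=4$ and $g=1/4$ the exponent must be at least $32/5$, whereas \eqref{eq:old} gives $16/3$.

\begin{corollary}\label{cor:old}
Let $d\ge2$ and $g\in(0,1)$, and let $\epsilon,\delta$ range over $(0,1/2]$.
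\begin{enumerate}
\item[(a)] The global term of \eqref{eq:old} is a valid bound with a constant depending only on $g$. The constant is absolute when $\epsilon\sqrt\delta\le1-g$.
\item[(b)] The full bound \eqref{eq:old} is valid with a constant depending only on $g$ and $d$ if and only if $g\ge1-2/d$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $\theta=\epsilon\sqrt\delta\le1/2$. Then $\ln(\kappa/\theta)\le(1+\log_2\kappa)\ln(1/\theta)$, and $\kappa/\theta\le\theta^{-3}$ when $\theta\le1-g$. So \eqref{eq:new} gives (a). The inequality $2(d-1)/(1-g^2)\le d/(1-g)$ is equivalent to $g\ge1-2/d$. Hence (b) follows from (a), \eqref{eq:new} and Theorem \ref{thm:tree}.
\end{proof}

Even in the range $g\ge1-2/d$, the constant cannot be absolute.

\begin{theorem}\label{thm:cycle}
Let $\epsilon=e^{-9}$. There is an absolute constant $c>0$ such that each of the following holds with probability at least $3/4$ along some sequence of instances with $G\ge0$, $g\ge1-2/d$ and $g\to1$:
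\[\text{(a)}\ \ T\ge\frac{c\,n\ln\kappa}{1-g},\qquad\quad\text{(b)}\ \ T\ge\kappa^{cd/(1-g)} .\]
\end{theorem}

For this $\epsilon$ and $\delta=1/2$, the terms of \eqref{eq:old} are $e^{O(d/(1-g))}$ and $O(n/(1-g))$. Since $\kappa\to\infty$, each of them fails. The corresponding terms of \eqref{eq:new} are $\kappa^{O(d/(1-g))}$ and $O(n\ln\kappa/(1-g))$, which match (b) and (a) up to the value of $c$.

\subsection{Arbitrary Update Order}

Given a sequence of updates, put $S_{-1}=0$. For $l\ge0$, let $S_l$ be the first time $t\ge S_{l-1}$ such that every vertex of $N_i(l)$ occurs among the updates numbered $S_{l-1}+1,\dots,t$.

\begin{theorem}\label{thm:det}
Suppose that $\rho(\tilde G)<1$ and that every coordinate is updated infinitely often. Let $\tilde x=(I-\tilde G)^{-1}|z|$. Then $\hat x_i^{(t)}\to x_i$, and for $t\ge S_l$,
\[|x_i-\hat x_i^{(t)}|\le e_i^T\tilde G^{l+1}\tilde x\le\|\tilde G\|_2^{l+1}\|\tilde x\|_2 .\]
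Convergence also holds if only the reading and resetting of $r_u$ is atomic, and the additions of each update are carried out after arbitrary finite delays.
\end{theorem}

The convergence statement is Theorem 6.2 of \cite{OSY}. The rate is their Theorem 6.3 when $G$ and $z$ are nonnegative, since then $\tilde x=x$. They write $x$ for signed data as well. Some change is needed in that case, because $e_i^T\tilde G^{l+1}x$ is negative when $G>0$ and $z<0$.

\section{Future Directions}

Theorem \ref{thm:cycle} shows that a positive power of $\kappa$ is needed in \eqref{eq:new}, but we have not determined the best power. Our argument also uses the fact that all nonzero coordinates are equally likely. It does not cover the rules that favor large residuals, which perform better in the simulations of \cite{OSY}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

\begin{proof}
Condition on the past, let $r\ne0$ and $y$ be the current vectors, and let $y'$ be the next value of $y$. By Lemma \ref{lem:y}, an update at $u$ lowers $\|y\|_2^2$ by $y_u^2-(G^Ty)_u^2$. By \eqref{eq:y}, this expression vanishes when $r_u=0$. Its sum over the support of $r$ is therefore its sum over all $u$, and
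\begin{align}
\E\|y'\|_2^2&=\|y\|_2^2-\frac{\|y\|_2^2-\|G^Ty\|_2^2}{\|r\|_0}\nonumber\\
&\le\Big(1-\frac{\lambda}{\|r\|_0}\Big)\|y\|_2^2 .\label{eq:drift}
\end{align}

An update removes $u$ from the support and then adds at most the $d$ vertices of $N_u$. Hence
\[\|r^{(s)}\|_0\le m_s:=\min\{1+(d-1)s,\ n\}.\]
So $\E\|y^{(s+1)}\|_2^2\le(1-\lambda/m_s)\,\E\|y^{(s)}\|_2^2$, the case $r=0$ being trivial because then $y=0$. Since $\|y^{(0)}\|_2\le1/(1-g)$ and $\|r\|_2\le(1+g)\|y\|_2$, Markov's inequality gives, for $t\ge1$,
\begin{align*}
\Prob(T>t)&\le\frac{\E\|r^{(t)}\|_2^2}{\epsilon^2}\le\frac{\kappa^2}{\epsilon^2}\prod_{s=0}^{t-1}\Big(1-\frac{\lambda}{m_s}\Big)\\
&<\frac{\kappa^2}{\epsilon^2}\min\big\{t^{-\lambda/(d-1)},\ e^{-\lambda t/n}\big\}.
\end{align*}
The last step uses $1-a<e^{-a}$ for $a>0$, the bounds $m_s\le(d-1)(s+1)$ and $m_s\le n$, and $\sum_{s<t}1/(s+1)\ge\ln t$.

The final expression tends to zero, so $T$ is almost surely finite. It is at most $\delta$ when $t$ is the right side of \eqref{eq:new}. At time $T$, Lemma \ref{lem:y} gives $|x_i-\hat x_i|=|x^Tr|\le\epsilon\|x\|_2$. An update at $u$ reads only the nonzero entries in row $u$ of $G$.
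\end{proof}

\section{Proof of Theorem \ref{thm:det}}\label{sec:pfdet}

\begin{proof}
Let $Y_l=\sum_{k\ge l}(\tilde G^T)^ke_i$. Then $|y^{(0)}|\le Y_0$ and $\tilde G^TY_l=Y_{l+1}\le Y_l$, and the vectors $Y_l$ and $Y_{l+1}$ agree outside $N_i(l)$. If $|y|\le Y_l$, then by Lemma \ref{lem:y} an update at $u$ results in $|y_u|\le(Y_{l+1})_u$. So the bound $|y|\le Y_l$ persists, and it improves to $|y|\le Y_{l+1}$ once all of $N_i(l)$ has been updated. By induction, $|y^{(t)}|\le Y_{l+1}$ for $t\ge S_l$, and therefore
\[|x_i-\hat x_i^{(t)}|=|z^Ty^{(t)}|\le|z|^TY_{l+1}=e_i^T\tilde G^{l+1}\tilde x .\]
This is at most $\|\tilde G\|_2^{l+1}\|\tilde x\|_2$. Every $S_l$ is finite and $\tilde G^l\to0$, so the estimate converges.

Now allow delays. Regard each read of $r_u$ as emptying it, and count the initial unit at $i$ and the terms $G_{uu}r_u$ as additions. Each value read at $u$ is the sum of the additions to $r_u$ since the previous read. If $a_u$ is the sum of the absolute values read at $u$ up to a given moment, then $a\le e_i+\tilde G^Ta$, and hence $a\le Y_0$. The reads and the additions are thus absolutely summable. Let $p_u$ be the sum of all values ever read at $u$. Every addition to $r$ is eventually made and then read exactly once, so $p=e_i+G^Tp$. The estimate converges to $z^Tp=x_i$.
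\end{proof}

\section{Proof of Theorems \ref{thm:tree} and \ref{thm:cycle}}\label{sec:pflower}

On a tree, pieces of the residual never meet, and the second moment can be computed exactly.

\begin{proof}[Proof of Theorem \ref{thm:tree}]
Take the complete $d$-ary tree of depth $t$ rooted at $i$, with edges of weight $g/\sqrt d$ directed away from the root. The nonzero rows of $G$ are orthogonal and have length $g$, so $\|G\|_2=g$. Write $R_s=\|r^{(s)}\|_2^2$.

At a time $s<t$, the support consists of exactly $1+(d-1)s$ vertices. Each has depth at most $s$, and its children have zero residual. An update at $u$ therefore lowers $R_s$ by exactly $\lambda r_u^2$. It follows that
\begin{equation}\label{eq:tree}
\E R_t=\prod_{s=0}^{t-1}\Big(1-\frac{\lambda}{1+(d-1)s}\Big)\ge c'\,t^{-\lambda/(d-1)}
\end{equation}
for some $c'=c'(g,d)>0$. Here we used that all factors are positive, and that for $s\ge1$ the $s$th has logarithm $-\lambda/((d-1)s)+O(s^{-2})$.

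Since $1=R_0\ge\dots\ge R_t$, we have $T>t$ exactly when $R_t\ge\epsilon^2$. Let $a=(C/t)^{2/\beta}$, with $t$ so large that $a\le1/8$. For $2a\le\sigma\le1/4$, the hypothesis with $\epsilon^2=\sigma$ and $\delta=a/\sigma$ gives $\Prob(R_t\ge\sigma)\le a/\sigma$. For $\sigma\ge1/4$ this probability is then at most $4a$. Hence
\[\E R_t=\int_0^1\Prob(R_t\ge\sigma)\,d\sigma\le5a+a\ln\frac1{8a},\]
which is $O(t^{-2/\beta}\ln t)$. Comparing with \eqref{eq:tree} as $t\to\infty$ gives $2/\beta\le\lambda/(d-1)$.
\end{proof}

On a cycle, pieces of the residual merge. This raises the norm of the residual by a power of $\kappa$ before it decays.

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
(a) Let $N$ be large, and put $n=N+1$, $m=N^3$ and $\eta=1/m$. The vertices are the target $i=0$ and a directed cycle $1,\dots,N$. Let $\Pi$ be the permutation matrix with $\Pi_{00}=1$ and $\Pi_{uv}=1$ for each edge $(u,v)$ of the cycle. With $w=(e_1+\dots+e_N)/\sqrt N$, set
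\[G=(1-3\eta)\Pi+\eta I+\eta\,e_0w^T .\]
Then $1-2\eta=G_{00}\le g\le1-\eta$ and $d=N+1$. The first update makes every residual positive. They all stay positive, because $G$ is nonnegative with positive diagonal. So all later choices are independent and uniform on the $n$ vertices.

Let $K=\lfloor nm\ln N/100\rfloor$, which has the order of $n\ln\kappa/(1-g)$. We show that $\Prob(T>K)\ge0.9-o(1)$.

\emph{The early updates.} By Chebyshev's inequality, with probability $1-o(1)$ vertex $0$ is updated at least $m$ times by time $2nm$, and at most $4m$ times by time $3nm$. On this event $r_0\ge(1-2\eta)^{4m}>\epsilon$ up to time $3nm$.

Each of the first $m$ updates at $0$ adds at least $(1-2\eta)^m\eta/\sqrt N\ge e^{-3}\eta/\sqrt N$ to every cycle vertex. Record each such addition by placing a token of weight $e^{-3}\eta/\sqrt N$ there. This creates $mN$ tokens, with initial weights summing to $e^{-3}\sqrt N$. When a cycle vertex is updated, move its tokens to the next vertex and multiply their weights by $1-3\eta$. By induction, $r_u$ is always at least the total weight of the tokens at $u$.

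\emph{The tokens merge.} At time $2nm$ put a marker on each cycle vertex, and move markers by the same rule as tokens. Markers that meet stay together. The gap between two initially adjacent markers starts at $1$. Until it reaches $0$ or $N$, when the markers meet, it changes at each step by $+1$ or $-1$ with probability $1/n$ each. By the gambler's ruin formula, the expected meeting time is $n(N-1)/2$. Apply Markov's inequality and a union bound over $N-1$ adjacent pairs. All markers are together by time $3nm$, except with probability at most $N^2/(2m)=o(1)$.

\emph{The merged weight decays slowly.} Let $J$ be the average, over the $mN$ tokens, of the number of moves made by time $K$. A token that has been placed moves with probability $1/n$ per step, so $\E J\le K/n$. Thus $J\le m\ln N/10$ with probability at least $0.9$.

When all three events occur, at each time in $[3nm,K]$ all tokens are on one vertex. By convexity, their total weight is at least
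\[e^{-3}\sqrt N(1-3\eta)^J\ge e^{-3}\sqrt N\,e^{-4\eta J}\ge e^{-3}N^{1/10}>\epsilon .\]
So $T>K$, which proves (a).

(b) Let $M=\lceil e^{K/100}\rceil$. Add to the graph above a complete $N$-ary tree of depth $M$, with edges of weight $\eta/(4\sqrt N)$ directed away from its root, and an edge of weight $\eta/4$ from $0$ to that root. The new entries form a matrix with orthogonal rows and norm $\eta/4$. So $1-2\eta\le g\le1-3\eta/4$ and $d=N+2$.

No edge leaves the tree. The $N+1$ old coordinates, observed at their own updates, therefore evolve as in (a). With probability at least $0.9-o(1)$, the algorithm cannot stop until they have received more than $K$ updates.

Call a tree vertex \emph{fresh} if it has positive residual and has never been updated. After the initial update at $0$ and $j<M$ updates of fresh vertices, exactly $1+(N-1)j$ vertices are fresh. The expected number of updates of old coordinates before the next fresh update is then $(N+1)/(1+(N-1)j)$. So the expected number before the $M$th fresh update is
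\[1+\sum_{j=0}^{M-1}\frac{N+1}{1+(N-1)j}\le N+4+2\ln M\le\frac K{40}\]
for large $N$. By Markov's inequality, that number exceeds $K$ with probability at most $1/40$. Hence $T\ge M$ with probability at least $0.875-o(1)$. Finally, $\ln M\ge K/100$, and $K$ has the order of $d\ln\kappa/(1-g)$.

In both constructions $1-g\le2/N^3\le2/d$, as required.
\end{proof}

\end{document}
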